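\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ov}{\overline}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On the Unpolarized Synthetic Channels in Polar Codes: Non-Erasure Fixed Points, and Universality at Low Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The synthetic channels of a binary erasure channel are again erasure channels. For other symmetric channels, little is known about the likelihood ratio profiles of the synthetic channels that remain unpolarized. This paper shows that, for every binary word $\alpha$ containing both letters, the Arikan transformation $A_\alpha$ fixes a symmetric channel, possibly with continuous output, which is not an erasure channel. The proof also gives a Nishimori fixed point of the Ising spin glass on every nondegenerate series-parallel hierarchical lattice. Universality is then proved for index sequences with bounded runs whose runs of zeros have length at most $a$ and whose runs of ones have length at least a large constant times $\log(a+1)$. Along such a sequence, the synthetic channels of any two non-erasure symmetric channels that never polarize approach each other exponentially fast. If the sequence is also periodic, the non-erasure fixed point is unique, and binary symmetric channels and Gaussian channels have the same critical exponent. If the period consists of two runs, their threshold is strictly less sharp than that of erasure channels.
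\end{abstract}
\vspace{1ex}
{\noindent\small{\bf Keywords:} Polar code; synthetic channel; random switching channel; fixed point; universality; Nishimori point}

\section{Introduction}

Polar codes \cite{Arikan09} are built from two operations, $A_0$ and $A_1$, which combine two copies of a channel into a worse one and a better one. Applying them in the order given by a binary word $\alpha$ turns the underlying channel $W$ into a synthetic channel $A_\alpha(W)$. Along almost every infinite sequence, the capacity tends to $0$ or $1$. However, for a sequence with bounded runs, a family such as the binary symmetric channels (BSCs) contains a threshold channel which never polarizes. We call such a channel \emph{critical}. The synthetic channels of critical channels determine how sharp the threshold is.

For binary erasure channels (BECs), all of this reduces to the iteration of two polynomials (cf.\ \cite{HAU14}, \cite{Geiger18}). For other symmetric channels, Jiao, Cheng, Tang and Xu \cite{JCTX25} express the synthetic channels as random switching channels (RSCs) of BSCs. They compute the likelihood ratio profiles (LRPs) produced by the $l$-fold and $m$-fold versions $\Delta_l$ and $\nabla_m$ of the two operations. These exact expressions grow quickly, which leads to two questions about their limits. Are BECs the only channels that an Arikan transformation can reproduce? Does the LRP of a deep unpolarized synthetic channel still depend on the underlying channel? The second question lies behind the Gaussian approximation \cite{Trifonov12}, which assumes a common shape. It also lies behind the problem, posed in \cite{HAU14}, of how the speed of polarization depends on the channel. The bounds on this speed in \cite{HAU14}, \cite{MHU16}, \cite{WLVG23} follow scalar parameters and do not identify limiting channels.

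The same questions arise in statistical physics. The operations $A_0$ and $A_1$ are the series and parallel laws for random Ising couplings on the Nishimori line \cite{Nishimori81}. The composition of $\Delta_l$ and $\nabla_m$ is the renormalization map of the Migdal--Kadanoff lattice with scale factor $l$ and dimension $d=1+\log_l m$. On this lattice BECs correspond to percolation, while a non-erasure fixed point describes the Nishimori multicritical point, which has been studied numerically (cf.\ \cite{HB05}, \cite{ONB08}). The closest rigorous result known to us is due to Collet and Eckmann \cite{CE84}. They construct a critical fixed point in high dimension for a hierarchical spin glass away from the Nishimori line. Yu and Polyanskiy \cite{YP24} prove uniqueness of the attracting fixed point of belief propagation for broadcasting on trees. The fixed points considered here lie on the boundary between two basins of attraction.

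In this paper we prove the following results for binary-input symmetric channels.
\begin{itemize}
\item Every nondegenerate Arikan transformation, in particular every $A_\alpha$ in which both letters occur, has a non-erasure fixed point. The iterates of a critical non-erasure channel stay away from all BECs (Theorem~\ref{th:exist}). For $\nabla_m\circ\Delta_l$ with odd $m$, they approach the set of non-erasure fixed points (Theorem~\ref{th:odd}).
\item Suppose that the runs of the index sequence are bounded, and that critical channels have sufficiently low capacity at the end of each run of zeros. Then the synthetic channels of any two critical non-erasure channels merge exponentially fast (Theorem~\ref{th:merge} and Corollary~\ref{cor:polar}).
\item If such a sequence is periodic, every symmetric channel converges to one of exactly four fixed points. All regular non-erasure families, including BSCs and Gaussian channels, share one critical exponent (Theorem~\ref{th:periodic}). For a period of two runs, it differs from that of BECs (Theorem~\ref{th:strict}).
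\end{itemize}

The low-capacity condition holds for the Migdal--Kadanoff lattices in every dimension $d>1$ when the scale factor is large, and for every scale factor when the dimension is large. It involves a large absolute constant, and it does not cover short periods such as $01$. The sequences that satisfy it have measure zero, so our results do not decide whether the scaling exponent of the whole polar code is the same for all non-erasure channels.

The rest of the paper has four sections. Section~\ref{sec2} gives inequalities for the two operations and a Hilbert norm in which both act as self-adjoint operators. Section~\ref{sec3} treats fixed points. Section~\ref{sec4} proves the universality results, and Section~\ref{sec5} concludes.

\section{Symmetric Channels and Their Moments}\label{sec2}

We follow the notation of \cite{JCTX25}. Thus $\ov x=1-x$, $\B(\varepsilon)$ is a BSC, $\mathrm E(q)$ is a BEC, and $W\preccurlyeq W'$ means that $W$ is a degradation of $W'$. Equivalent channels are identified.

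\subsection{Random Switching of BSCs}

A symmetric channel is an RSC of BSCs $\B(\varepsilon)$. Its LRP is determined by the law of $Y=(1-2\varepsilon)^2$, and we identify the channel with this law. To be able to take limits, we admit all probability measures on $[0,1]$, so that continuous outputs are allowed. They form a convex set $\cM$, which is compact in the weak topology. The BECs, including $\B(0)$ and $\B(1/2)$, are the laws supported on $\{0,1\}$. All other channels are called \emph{non-erasure}.

Let $Y_0,Y_1$ be independent with laws $U,V$, and let $d_i=\sqrt{Y_i}$. Then $A_0(U,V)$ is the law of $Y_0Y_1$, and $A_1(U,V)$ is the law of the variable $Y$ given by
\begin{equation}\label{eq:A1}
\sqrt Y=\frac{|d_0\pm d_1|}{1\pm d_0d_1},\qquad
\ov Y=\frac{\ov{Y_0}\,\ov{Y_1}}{(1\pm d_0d_1)^2}
\qquad\text{with probability }\frac{1\pm d_0d_1}{2}.
\end{equation}
We use the following standard facts (cf.\ \cite[Chapter 4]{RU08}, \cite{JCTX25}). Both operations are continuous, bilinear, commutative and associative, and they preserve degradation. The capacity satisfies the chain rule
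\begin{equation}\label{eq:chain}
I(A_0(U,V))+I(A_1(U,V))=I(U)+I(V).
\end{equation}
Degradation is the increasing convex order of the variables $\sqrt Y$. In particular, it is a closed relation, and it orders all moments of $Y$.

Let $\Delta_j(W)$ and $\nabla_j(W)$ be the combinations of $j$ copies of $W$ under $A_0$ and $A_1$, respectively, with $\nabla_0(W)=\B(1/2)$. We write $A_0(W)=\Delta_2(W)$, $A_1(W)=\nabla_2(W)$ and $A_{\alpha a}(W)=A_a(A_\alpha(W))$. Define
\[
M_k(W)=\Ex Y^k,\quad G_p(W)=\Ex\,\ov Y^{\,p},\quad q_k(W)=\Ex\,\ov Y^{\,2}Y^{k-1},\quad S(W)=\Ex\,Y\ov Y,
\]
and put $\chi=M_1$. Notice that $S(W)>0$ if and only if $W$ is non-erasure. The Bhattacharyya parameter is $Z=G_{1/2}$, and we have
\begin{gather}
J(W):=(2\ln2)I(W)=\sum_{k\ge1}\frac{M_k(W)}{k(2k-1)},\label{eq:J}\\
1-I\le Z,\qquad \ov\chi\le Z\le1-\chi/2,\qquad \ov{Z(A_0(U,V))}\ge\ov{Z(U)}\;\ov{Z(V)}.\label{eq:Z}
\end{gather}

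\begin{lemma}\label{lem:basic}
For $U,V\in\cM$ we have $M_k(A_0(U,V))=M_k(U)M_k(V)$ and
\begin{gather}
G_p(A_1(U,V))\ge G_p(U)G_p(V)\quad\text{for }p\ge1/2,\text{ with equality if }p=1/2,\label{eq:G}\\
\chi(A_1(U,V))=\chi(U)+\sum_{k\ge1}q_k(U)M_k(V),\label{eq:row}\\
S(A_0(U,V))\ge S(U)M_2(V)+S(V)M_2(U),\label{eq:S0}\\
S(A_1(U,V))\ge S(U)G_4(V)+S(V)G_4(U).\label{eq:S1}
\end{gather}
\end{lemma}
\begin{proof}
The first claim is clear, and it gives (\ref{eq:S0}) because $S=M_1-M_2$. For the rest, by bilinearity and continuity we may take $U,V$ to be point masses at $y_0,y_1<1$. Let $P=y_0y_1$. From (\ref{eq:A1}),
\[
G_p(A_1(U,V))=(\ov{y_0}\,\ov{y_1})^p\cdot\tfrac12\big((1+\sqrt P)^{1-2p}+(1-\sqrt P)^{1-2p}\big),
\]
so (\ref{eq:G}) follows by convexity. For $p=1$ this equals $\ov{y_0}\,\ov{y_1}/(1-P)=\ov{y_0}-\ov{y_0}^{\,2}\sum_{k\ge1}y_0^{k-1}y_1^k$, which is (\ref{eq:row}). Finally, $S=G_1-G_2$ gives
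\begin{align*}
S(A_1(U,V))&=\frac{\ov{y_0}\,\ov{y_1}}{(1-P)^3}\Big((1-P)^2-\ov{y_0}\,\ov{y_1}(1+3P)\Big)\\
&=\frac{\ov{y_0}\,\ov{y_1}}{(1-P)^3}\Big(y_0\ov{y_1}^{\,3}+y_1\ov{y_0}^{\,3}+P(y_0-y_1)^2\Big),
\end{align*}
and (\ref{eq:S1}) follows.
\end{proof}

By (\ref{eq:S0}) and (\ref{eq:S1}), combinations of non-erasure channels are non-erasure.

\subsection{A Hilbert Norm for Differences of Channels}

Let $\cH$ be the Hilbert space of real sequences $x=(x_k)_{k\ge1}$ with inner product
\[
\langle x,y\rangle=\sum_{k\ge1}\frac{x_ky_k}{k(2k-1)},
\]
and write $x^\perp=(0,x_2,x_3,\ldots)$. The map $W\mapsto(M_k(W))_{k\ge1}$ is affine, continuous and injective. We use it to regard $\cM$ as a compact convex subset of $\cH$. Then $\langle U,V\rangle=J(A_0(U,V))$.

Let $\mathcal D$ be the space of finite signed measures on $[0,1]$ of total mass zero, embedded in the same way. It is dense in $\cH$. Indeed, a vector $x$ orthogonal to $\mathcal D$ satisfies $\sum_kx_ky^k/(k(2k-1))=0$ for all $y\in[0,1]$, so $x=0$. We extend $A_0$, $A_1$ and $J$ linearly, and set $Q_U\delta=A_1(U,\delta)$ for $\delta\in\mathcal D$. The moment expansion and the identity (\ref{eq:dual}) below are known from the analysis of LDPC codes \cite{KYMP14}.

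\begin{lemma}\label{lem:hilbert}
The map $Q_U$ extends to a self-adjoint operator on $\cH$ with $\|Q_U\|\le Z(U)$. For each $x\in\cH$, the vector $Q_Ux$ is continuous in $U$, its first coordinate is $\sum_kq_k(U)x_k$, and
\begin{equation}\label{eq:first}
|(Q_Ux)_1-G_2(U)x_1|\le\min\{Z(U),3\chi(U)\}\,\|x^\perp\|.
\end{equation}
\end{lemma}
\begin{proof}
For $\delta,\delta'\in\mathcal D$, the chain rule (\ref{eq:chain}) gives
\begin{equation}\label{eq:dual}
\langle\delta,\delta'\rangle=-J(A_1(\delta,\delta')).
\end{equation}
Since $A_1$ is commutative and associative, $Q_U$ is symmetric on $\mathcal D$. Write $A_1(\delta,\delta)=c(W-W')$ with $c\ge0$ and $W,W'\in\cM$. By (\ref{eq:dual}), (\ref{eq:Z}) and (\ref{eq:G}),
\[
\|Q_U^n\delta\|^2\le(2c\ln2)\big(1-I(A_1(\nabla_{2n}(U),W))\big)\le(2c\ln2)Z(U)^{2n}.
\]
The sequence $\|Q_U^n\delta\|$ is log-convex, because $\|Q_U^n\delta\|^2=\langle Q_U^{n-1}\delta,Q_U^{n+1}\delta\rangle$. Hence $\|Q_U\delta\|/\|\delta\|\le(\|Q_U^n\delta\|/\|\delta\|)^{1/n}$ for $\delta\ne0$. Letting $n\to\infty$ proves the norm bound. Continuity in $U$ holds on $\mathcal D$, and extends to $\cH$ by this bound.

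For $k\ge2$ we have $k(2k-1)\le8\binom k2$. Minkowski's inequality therefore gives
\[
\Big(\sum_{k\ge2}k(2k-1)q_k(U)^2\Big)^{1/2}\le\sqrt8\;\Ex\,Y\ov Y^{\,1/2}\le3\chi(U).
\]
Thus $x\mapsto\sum_kq_k(U)x_k$ is continuous on $\cH$. By (\ref{eq:row}) it equals $(Q_Ux)_1$ on $\mathcal D$, hence everywhere. Since $q_1=G_2$, both bounds in (\ref{eq:first}) follow.
\end{proof}

\subsection{The Transformation $\nabla_j$ of a Channel of Low Capacity}

\begin{lemma}\label{lem:nabla}
There is an absolute constant $K_0\ge1$ with the following property. Let $0<v=\chi(V)\le1/8$ and $s=S(V)/v$. For $j\ge1$, let $U=\nabla_j(V)$ and $u=\chi(U)$. Then
\begin{gather}
1-e^{-jv/2}\le u\le1-\ov v^{\,j}\le jv,\label{eq:u}\\
S(U)\ge sjv(1-4jv),\label{eq:Sa}\\
S(U)\ge s\,u\ov u/32,\label{eq:Sb}\\
\ov u\le K_0G_2(U),\qquad Z(U)\le K_0(1+jv)G_2(U).\label{eq:coll}
\end{gather}
\end{lemma}
\begin{proof}
The bounds (\ref{eq:u}) follow from (\ref{eq:Z}) and (\ref{eq:G}). By (\ref{eq:G}), (\ref{eq:S1}) and induction, $S(U)\ge jS(V)G_4(V)^{j-1}$. Since $G_4(V)\ge1-4v$, this gives (\ref{eq:Sa}).

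Let $i=\min\{j,\lfloor1/(8v)\rfloor\}$, $U'=\nabla_i(V)$ and $U''=\nabla_{j-i}(V)$. Then $u/16\le iv\le1/8$. Hence $su/32\le S(U')\le1/8$ and $G_4(U')\ge1/2$. From (\ref{eq:S1}) and $G_4\ge G_1-3S$ we get
\[
S(U)\ge\tfrac12S(U'')+S(U')\big(G_1(U'')-3S(U'')\big)\ge S(U')G_1(U'')\ge S(U')\,\ov u,
\]
which gives (\ref{eq:Sb}).

For a channel $W$ with $Z(W)>0$, let $X_W$ be the symmetric real random variable with
\[
\Ex f(X_W)=Z(W)^{-1}\,\Ex\big[\ov Y^{\,1/2}f(\artanh\sqrt Y)\big]
\]
for even $f$, where $Y=1$ contributes zero. By (\ref{eq:A1}), $X_U$ is a sum of $j$ independent copies of $X_V$. Moreover,
\begin{equation}\label{eq:tilt}
G_p(U)=Z(U)\,\Ex\sech^{2p-1}X_U .
\end{equation}
Since $\xi^2\sech\xi=O(\tanh^2\xi)$ and $Z(V)\ge7/8$, we have $\Ex X_V^2=O(v)$.

If $j$ is even, $X_U$ has the law of $X-X'$, where $X,X'$ are independent and identically distributed with variance $O(jv)$. Let $\pi_n=\Pr(n\le X<n+1)$ and $\Pi=\sum_n\pi_n^2$. The inequalities of Chebyshev and Cauchy--Schwarz give $1/\Pi=O(1+jv)$. We also have $\Ex\sech^3X_U\ge\Pi\sech^31$. Since $\sum_n\pi_n\pi_{n+k}\le\Pi$ for every $k$, we have $\Ex\sech X_U=O(\Pi)$. Now (\ref{eq:coll}) follows from (\ref{eq:tilt}). This argument includes $j=0$. Adding one more copy of $V$ increases neither $\ov u$ nor $Z(U)$, and multiplies $G_2(U)$ by at least $G_2(V)\ge3/4$. This settles odd $j$.
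\end{proof}

\section{Fixed Points of Arikan Transformations}\label{sec3}

An \emph{Arikan transformation} $T$ is a finite formula in $A_0$ and $A_1$, that is, a series-parallel network. We write $T(W)$ for its value when all underlying channels are independent copies of $W$. The polynomial $h(t)=I(T(\mathrm E(\ov t)))$ is the reliability polynomial of the network. We call $T$ \emph{nondegenerate} if $h'(0)=h'(1)=0$. This holds for $A_\alpha$ when $\alpha$ contains both letters, and for compositions of maps $\Delta_l$ and $\nabla_m$, $l,m\ge2$, in which both kinds occur.

Moore and Shannon \cite{MS56} proved that $t\ov t\,h'(t)>h(t)\ov{h(t)}$ on $(0,1)$, unless $h$ is constant or the identity. Hence, for nondegenerate $T$, the polynomial $h$ has a unique fixed point $t_*\in(0,1)$, and $\lambda_E:=h'(t_*)>1$. The BECs fixed by $T$ are $\B(0)$, $\B(1/2)$ and $E_*=\mathrm E(\ov{t_*})$.

By (\ref{eq:Z}), Lemma~\ref{lem:basic} and induction on the formula,
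\begin{equation}\label{eq:sand}
\chi(T(W))\le h(\chi(W)),\qquad \ov{Z(T(W))}\ge h\big(\ov{Z(W)}\big).
\end{equation}
Let $\mathcal C_T$ be the set of \emph{critical} channels, for which $I(T^n(W))$ tends neither to $0$ nor to $1$. By (\ref{eq:sand}), $W$ is critical if and only if $\chi(T^n(W))\ge t_*$ and $Z(T^n(W))\ge\ov{t_*}$ for all $n$. Thus $\mathcal C_T$ is compact, $T$ maps it into itself, and its only BEC is $E_*$.

\subsection{Existence of Non-Erasure Fixed Points}

We use the fixed point index on a compact convex subset of a Banach space \cite[Theorem 11.1]{Amann76}. It assigns an integer to a continuous self-map and a relatively open set whose boundary contains no fixed point. It equals $1$ for a constant map with value in the set, and $0$ if the set contains no fixed point. It is additive over disjoint open subsets that together contain all fixed points. It is invariant under homotopies without fixed points on the boundary.

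Topological arguments were applied to density evolution in \cite{MMRU09}. The difficulty here is to exclude $E_*$. We show that its index is zero, in the manner of Dancer's computation for boundary fixed points \cite{Dancer83}.

\begin{theorem}\label{th:exist}
Let $T$ be a nondegenerate Arikan transformation.
\begin{enumerate}
\item There is a non-erasure channel $W\in\cM$ with $T(W)=W$.
\item There is $s_T>0$ such that every critical non-erasure channel $W$ satisfies $S(T^n(W))\ge s_T$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Define a continuous function $D_T$ on $\cM$ by induction on the formula. It is $1$ for a single underlying channel. For $T=A_0(T_0,T_1)$, let
\[
D_T(W)=D_{T_0}(W)M_2(T_1(W))+D_{T_1}(W)M_2(T_0(W)).
\]
For $T=A_1(T_0,T_1)$, use $G_4$ in place of $M_2$. By (\ref{eq:S0}) and (\ref{eq:S1}), $S(T(W))\ge D_T(W)S(W)$. On BECs the recursion is the product rule, so $D_T(\mathrm E(\ov t))=h'(t)$. Hence there are $\gamma>0$ and an open neighborhood $O$ of $E_*$ such that
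\begin{equation}\label{eq:repel}
S(T(W))\ge(1+\gamma)S(W)\quad\text{on the closure of }O.
\end{equation}

Fix $0<\epsilon<\min\{t_*,\ov{t_*}\}$, and let $O_0=\{\chi<\epsilon\}$ and $O_1=\{Z<\epsilon\}$. Since $\chi+Z\ge1$, we may shrink $O$ so that the three sets have disjoint closures. By (\ref{eq:sand}), the homotopy $\ov u\,T+u\B(1/2)$, $0\le u\le1$, has no fixed point on the boundary of $O_0$. So $T$ has index $1$ on $O_0$. Using $\B(0)$, we see in the same way that its index on $O_1$ is $1$. Its index on $\cM$ is also $1$.

Choose $u_0>0$ with $\ov{u_0}(1+\gamma)>1$. Suppose that $W$ lies in the closure of $O$ and is fixed by $\ov u\,T+u\B(1/4)$, where $0\le u\le u_0$. By (\ref{eq:repel}),
\[
S(W)\ge\ov u(1+\gamma)S(W)+uS(\B(1/4)).
\]
This forces $u=0$ and $S(W)=0$, so $W=E_*$. The homotopy thus has no fixed point on the boundary of $O$, and has none in $O$ at $u=u_0$. So $T$ has index $0$ on $O$. Since $1+1+0\ne1$, there is a fixed point outside $O_0\cup O_1\cup O$. This union contains all three fixed BECs, which proves part 1.

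The set $\mathcal C_T\setminus O$ is compact and consists of non-erasure channels. Let $s_T>0$ be the minimum of $S\circ T$ on it. Then $S(T(W))\ge\min\{s_T,(1+\gamma)S(W)\}$ on $\mathcal C_T$, and part 2 follows.
\end{proof}

\subsection{The Transformation $\nabla_m\circ\Delta_l$ with Odd $m$}

The next theorem excludes cycles and other recurrent behavior, with no largeness assumption. The proof uses the Bethe potential of a regular LDPC ensemble (cf.\ \cite{KYMP14}) and the monotonicity argument of the concave-convex procedure \cite{YR03}.

\begin{theorem}\label{th:odd}
Let $T=\nabla_m\circ\Delta_l$, where $l\ge2$ and $m\ge3$ is odd. For every $W\in\cM$, all limit points of $T^n(W)$ are fixed by $T$. If $W$ is critical and non-erasure, they are all non-erasure.
\end{theorem}
\begin{proof}
Let $\Phi(W)=J(\Delta_{l+1}(W))/(l+1)$ and $\Psi(V)=J(V)-J(\nabla_{m+1}(V))/(m+1)$. By (\ref{eq:J}) and the strict convexity of $x^{l+1}$ on $[0,1]$, the continuous function
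\[
\beta(W',W)=\Phi(W')-\Phi(W)-\langle\Delta_l(W),W'-W\rangle
\]
is positive unless $W'=W$. Along a segment $V_u=V+u\delta$ in $\cM$, the chain rule and Lemma~\ref{lem:hilbert} give
\[
\frac{d}{du}\Psi(V_u)=\langle\nabla_m(V_u),\delta\rangle,\qquad
\frac{d^2}{du^2}\Psi(V_u)=m\big\|Q_{V_u}^{(m-1)/2}\delta\big\|^2\ge0 .
\]
Put $W_n=T^n(W)$, $V_n=\Delta_l(W_n)$ and $H_n=\Phi(W_{n+1})+\Psi(V_n)-\langle W_{n+1},V_n\rangle$. Then
\[
H_{n+1}-H_n=\beta(W_{n+2},W_{n+1})+\big[\Psi(V_{n+1})-\Psi(V_n)-\langle\nabla_m(V_n),V_{n+1}-V_n\rangle\big],
\]
and the bracket is nonnegative by convexity. Since $H_n$ is bounded, $\beta(T(W_n),W_n)\to0$. So every limit point is fixed. The last claim follows from Theorem~\ref{th:exist}.
\end{proof}

\section{Critical Synthetic Channels in Polar Codes}\label{sec4}

A \emph{round} is a map $\Delta_l\circ\nabla_m$ with $l,m\ge2$. A \emph{schedule} is a sequence of rounds $R_i=\Delta_{l_i}\circ\nabla_{m_i}$, $i\ge0$, with bounded $l_i$ and $m_i$. An index sequence $1^{b_0}0^{a_0}1^{b_1}0^{a_1}\cdots$ with bounded runs gives the schedule $m_i=2^{b_i}$, $l_i=2^{a_i}$. An initial run of zeros, or any finite prefix, can be absorbed into the underlying channel.

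A \emph{trajectory} is a sequence with $V_{i+1}=R_i(V_i)$. It is called critical, and so is $V_0$, if $I(V_i)$ tends neither to $0$ nor to $1$. Put
\[
l_*=\max_il_i,\qquad m_*=\max_im_i,\qquad L=2+4\ln l_* .
\]
Throughout this section $C$ is a sufficiently large absolute constant. A schedule has \emph{low capacity} if every critical trajectory satisfies $\chi(V_i)\le L^{-C}$ for all $i$.

\begin{lemma}\label{lem:prior}
Every critical trajectory satisfies $m_*^{-2}\le\chi(V_i)\le(L-2)/m_i$. Consequently, the following schedules have low capacity.
\begin{enumerate}
\item Every schedule with $m_i\ge L^{C+1}$ for all $i$.
\item The schedule of $\beta1^b\beta1^b\cdots$, where $\beta$ is any word containing a zero and $b$ is sufficiently large in terms of $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\chi(V_{i+1})\le(m_*\chi(V_i))^2$. So the capacity tends to $0$ as soon as $\chi(V_i)<m_*^{-2}$. Similarly, $z_i=Z(\nabla_{m_i}(V_i))$ satisfies $Z(V_{i+1})\le l_*z_i$ and $z_{i+1}\le(l_*z_i)^2$. So the capacity tends to $1$ as soon as $z_i<l_*^{-2}$. Since $z_i\le e^{-m_i\chi(V_i)/2}$, the bounds and part 1 follow.

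In part 2, $L$ does not depend on $b$, and $\chi\le L2^{-b}$ at the start of each run containing $1^b$. Every position is followed by such a start after at most $|\beta|$ zeros. Since $A_0$ squares $\chi$ and $A_1$ does not decrease it, $\chi(V_i)\le(L2^{-b})^{2^{-|\beta|}}$ for all $i$.
\end{proof}

In particular, a repeated round with $m=l^{d-1}$ has low capacity for every $d>1$ and all sufficiently large $l$.

\subsection{The Effect of One Round}

Let $r(V)=M_2(V)/\chi(V)=1-S(V)/\chi(V)$. This ratio equals $1$ for BECs. It is small when most of $\chi(V)$ comes from BSCs with crossover probability close to $1/2$. We first show that a non-erasure trajectory of low capacity reaches the latter regime, however close to a BEC it starts.

\begin{lemma}\label{lem:soft}
There is an absolute constant $\vartheta_0>0$ such that the following holds. If $V_0$ is non-erasure and $\chi(V_i)\le\vartheta\le\vartheta_0$ for all $i$, then $r(V_i)\le\vartheta^{1/400}$ for all sufficiently large $i$.
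\end{lemma}
\begin{proof}
Consider one round with input $V$. Let $r=r(V)$, $s=\ov r>0$, $\sigma=m\chi(V)$, $w=\chi(\nabla_m(V))$ and $\tau=r(\nabla_m(V))$. The output has ratio $r'=\tau^l$, and $w^l\le\vartheta$. Write $s'=1-r'$. We claim that
\begin{equation}\label{eq:rr}
s'\ge1.1s\quad\text{if }r\ge1/8,\qquad r'\le\max\{r/2,\vartheta^{1/400}\}\quad\text{if }r\le1/8.
\end{equation}
The lemma follows from this when $\vartheta_0^{1/400}\le1/8$.

Suppose that $\sigma\le10^{-3}$. By (\ref{eq:u}) and (\ref{eq:Sa}), $\ov\tau\ge s(1-4\sigma)$. If $r\ge1/8$, then $s'\ge1-(1-0.996s)^2\ge1.1s$. If $r\le1/8$, we use $\tau\le r+4\sigma\le\max\{2r,8\sigma\}$. Since $(8\sigma)^2\le w$ by (\ref{eq:u}), we get $r'\le\max\{4r^2,\vartheta^{1/2}\}$.

Suppose that $\sigma>10^{-3}$. Then $w\ge e^{-8}$, so $\ov w\ge\frac19\ln(1/w)$. By (\ref{eq:Sb}), $\tau\le e^{-s\ov w/32}\le w^{s/288}$. Hence $r'\le\vartheta^{s/288}$, which gives both parts of (\ref{eq:rr}) when $\vartheta_0$ is small.
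\end{proof}

From now on we set
\[
\vartheta=2L^{-C},\qquad\rho=2\vartheta^{1/400},\qquad\kappa=\frac1{100K_0L},\qquad\eta=2K_0L\sqrt\rho .
\]
Since $L>4$, any fixed power of $L$ times a fixed positive power of $\vartheta$ is as small as we wish when $C$ is large, uniformly in $L$. In particular, we may assume $\vartheta\le\min\{\vartheta_0,0.01\}$, $\eta\le\kappa/4$ and $\rho\le\kappa/2$.

A channel $V$ is \emph{weak} for the round $R=\Delta_l\circ\nabla_m$ if
\[
0<\chi(V)\le\vartheta,\qquad\chi(R(V))\le\vartheta,\qquad m\chi(V)\le L-1.
\]
It is \emph{diffuse} if in addition $r(V)\le\rho$ and $r(R(V))\le\rho$.

For channels $V,\tilde V$, let $\delta=V-\tilde V$, $W=\nabla_m(V)$, $\tilde W=\nabla_m(\tilde V)$ and $U_u=\nabla_{m-1}(\tilde V+u\delta)$. By multilinearity,
\begin{equation}\label{eq:secant}
R(V)-R(\tilde V)=PQ\delta,\qquad Q=m\int_0^1Q_{U_u}\,du,
\end{equation}
where $P$ is diagonal with entries $p_k=\sum_{i=0}^{l-1}M_k(W)^iM_k(\tilde W)^{l-1-i}$. We call $PQ$ the \emph{secant operator} of $R$ at $(V,\tilde V)$. It is also defined when $V=\tilde V$. Since $\|P\|\le l$ and $\|Q\|\le m$, the maps $\Delta_l$ and $\nabla_m$ are Lipschitz on $\cM$.

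Let $v,\tilde v,w,\tilde w,v',\tilde v'$ be the values of $\chi$ at $V,\tilde V,W,\tilde W,R(V),R(\tilde V)$. Define the cones $\Gamma_c=\{x\in\cH:\|x^\perp\|\le cx_1\}$. We call $x$ \emph{positive} if $x_1>0$ and either $x\in\Gamma_\kappa$ or all $x_k\ge0$. The next lemma is a cone condition of the kind used in hyperbolic dynamics.

\begin{lemma}\label{lem:cone}
Let $V,\tilde V$ be weak for $R$, and let $\delta'=R(V)-R(\tilde V)$.
\begin{enumerate}
\item If $\delta$ is positive, then $\ln(v'/\tilde v')\ge\frac32\ln(v/\tilde v)$.
\item If $V,\tilde V$ are diffuse and $x$ is positive, then $x'=PQx$ satisfies $x'_1>0$ and
\[
\|x'^\perp\|/x'_1\le\eta\,(1+\|x^\perp\|/x_1).
\]
In particular, $PQ$ maps $\Gamma_\kappa$ into $\Gamma_{2\eta}\subset\Gamma_{\kappa/2}$.
\item If $V,\tilde V$ are diffuse and $\kappa|\delta'_1|\le\|\delta'^\perp\|$, then
\[
\frac{\|\delta'\|}{\max\{v',\tilde v'\}}\le\frac12\cdot\frac{\|\delta\|}{\max\{v,\tilde v\}} .
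\]
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:coll}), $Z(U_u)\le K_0LG_2(U_u)$. Lemma~\ref{lem:hilbert} then gives, for positive $x$ of either kind,
\begin{equation}\label{eq:pos}
(Q_{U_u}x)_1\ge0.99\,G_2(U_u)\,x_1 .
\end{equation}

1. Let $F(u)=-\ln G_1(\nabla_m(\tilde V+u\delta))$ and $\sigma=mv$. By (\ref{eq:pos}), (\ref{eq:coll}), (\ref{eq:u}) and $G_2\ge G_1^2$,
\[
F'(u)\ge0.99\,m\delta_1\frac{G_2(U_u)}{G_1(U_u)}\ge0.99\,m\delta_1\max\{1/K_0,1-\sigma\}.
\]
Also $F(0)\le-m\ln(1-\tilde v)\le1.01m\tilde v$. With $\theta=0.98\max\{1/K_0,1-\sigma\}$, we obtain
\[
F(1)/F(0)\ge1+\theta(v/\tilde v-1)\ge(v/\tilde v)^\theta .
\]
The output of the round has $\ln\chi=l\ln(1-e^{-F})$. The derivative of this expression with respect to $\ln F$ is the decreasing function
\begin{equation}\label{eq:elas}
\psi(F)=\frac{lF}{e^F-1}.
\end{equation}
Hence $\ln(v'/\tilde v')\ge\theta\psi(F(1))\ln(v/\tilde v)$. If $\sigma\le0.1$, then $F(1)\le0.101$ and $\theta\psi(F(1))\ge0.88\cdot1.89>3/2$. If $\sigma>0.1$, then $F(1)\ge\sigma/2>0.05$. Since $1/(e^F-1)\ge-\ln(1-e^{-F})$, we get $\psi(F(1))\ge0.05\ln(1/v')\ge0.05\ln(1/\vartheta)$. So $\theta\psi(F(1))\ge3/2$ for large $C$.

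2. Let $\tau=\max\{r(W),r(\tilde W)\}$ and $\hat r=\tau^l\le\rho$. Comparing the sums term by term gives
\begin{equation}\label{eq:pk}
p_k\le\tau^{l-1}p_1\le\sqrt{\hat r}\,p_1\qquad(k\ge2).
\end{equation}
Put $g=m\int_0^1G_2(U_u)\,du$. Then $\|Q\|\le K_0Lg$, so $\|x'^\perp\|\le\sqrt\rho\,p_1K_0Lg\|x\|$. By (\ref{eq:pos}), $x'_1\ge0.99p_1gx_1$. The claim follows.

3. Let $\hat v,\hat w,\hat v'$ be the larger values in the three pairs, so that $\hat v'=\hat w^l$. For $k\ge2$ we have $|\delta'_k|\le\rho\hat v'$, and hence $\|\delta'^\perp\|\le\rho\hat v'$. The hypothesis now gives $|v'-\tilde v'|\le\hat v'/2$. Thus $l|w-\tilde w|\le l|\ln(w/\tilde w)|\le\ln2$.

Apply (\ref{eq:Sb}), with $s\ge1/2$, to the channel that attains $\tau$, say $W$. It gives $l\ov w\le64l\ov\tau\le64\ln(1/\hat r)$. Therefore
\[
l\max\{1-w,1-\tilde w\}\le65\ln(1/\hat r).
\]
Since $Z$ is affine and $Z(V),Z(\tilde V)\ge1/2$, Lemma~\ref{lem:hilbert} and (\ref{eq:coll}) give
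\[
\|Q\|\le2m\max\{Z(W),Z(\tilde W)\}\le2mK_0L\max\{1-w,1-\tilde w\}.
\]
Furthermore $p_1\le l\hat v'/\hat w$, and (\ref{eq:u}) gives $m\hat v/\hat w\le2+m\hat v\le2L$. Combining these bounds with (\ref{eq:pk}), we get
\[
\frac{\|\delta'\|}{\hat v'}\le\frac2\kappa\cdot\frac{\|\delta'^\perp\|}{\hat v'}
\le\frac2\kappa\cdot260K_0L^2\sqrt{\hat r}\ln(1/\hat r)\cdot\frac{\|\delta\|}{\hat v}.
\]
The coefficient is $O(L^3\rho^{1/3})$, which is at most $1/2$ for large $C$.
\end{proof}

\subsection{Independence of the Underlying Channel}

\begin{theorem}\label{th:merge}
For a low-capacity schedule, any two critical trajectories that start at non-erasure channels satisfy $\|V_i-\tilde V_i\|=O(2^{-i})$. The implied constant may depend on the schedule and on the two channels.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:prior} and \ref{lem:soft}, both trajectories are diffuse from some round $i_0$ on. Suppose that $V_i-\tilde V_i$ or its negative is a nonzero vector of $\Gamma_\kappa$ for some $i\ge i_0$. By part 2 of Lemma~\ref{lem:cone}, this remains true in all later rounds. By part 1, $|\ln(\chi(V_i)/\chi(\tilde V_i))|$ then tends to infinity, contrary to Lemma~\ref{lem:prior}. Hence part 3 applies in every round $i\ge i_0$, and the theorem follows.
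\end{proof}

A family $(W_t)$ of non-erasure channels, indexed by an open interval, is \emph{regular} if it has three properties. First, $W_t\preccurlyeq W_{t'}$ for $t<t'$. Second, its capacity tends to $0$ and $1$ at the two ends. Third, on each compact subinterval there is a constant $K$ such that, for $t<t'$,
\[
(t'-t)/K\le\chi(W_{t'})-\chi(W_t)\le\|W_{t'}-W_t\|\le K(t'-t).
\]
The BSCs with $t=(1-2\varepsilon)^2$ form a regular family, since $M_k=t^k$. So do the binary-input Gaussian channels with signal-to-noise ratio $t$. Indeed, for them $W_{t+u}-W_t=Q_{W_t}(W_u-\B(1/2))$, and $\chi(W_u)$ is of order $u$ for bounded $u$ by (\ref{eq:Z}) and $Z(W_u)=e^{-u/2}$. By (\ref{eq:row}) and the formulas for $P$ and $Q$, the maps $\Delta_l$ and $\nabla_m$ take regular families to regular families.

\begin{lemma}\label{lem:thr}
For a low-capacity schedule, there are no critical channels $\tilde V\preccurlyeq V$ with $\chi(\tilde V)<\chi(V)$. Every regular family has exactly one critical member $W_{t_c}$.
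\end{lemma}
\begin{proof}
For such a pair, the difference would have nonnegative coordinates in every round. Part 1 of Lemma~\ref{lem:cone} would then contradict Lemma~\ref{lem:prior}. This also gives uniqueness of $t_c$. By the criteria in the proof of Lemma~\ref{lem:prior}, the parameters for which the capacity tends to $0$ and to $1$ form two disjoint nonempty open sets. They cannot cover an interval.
\end{proof}

\begin{corollary}\label{cor:polar}
Let $\alpha_1\alpha_2\cdots$ be a binary sequence with bounded runs. Suppose that its runs of zeros have length at most $a$, and that all but finitely many of its runs of ones have length at least $3(C+1)\log_2(a+1)$. If the non-erasure channels $W$ and $W'$ do not polarize along this sequence, then
\[
\|A_{\alpha_1\cdots\alpha_k}(W)-A_{\alpha_1\cdots\alpha_k}(W')\|\to0
\]
exponentially in $k$. In particular, this applies to the critical BSC and the critical Gaussian channel.
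\end{corollary}
\begin{proof}
We have $L\le(a+1)^3$. After removing a finite prefix, the schedule therefore has low capacity by Lemma~\ref{lem:prior}. Theorem~\ref{th:merge} gives the claim at the ends of rounds. It extends to all $k$ because the runs are bounded and $A_0,A_1$ are Lipschitz.
\end{proof}

Notice that, by compactness, every continuous parameter of the two synthetic channels also merges. This includes capacity, Bhattacharyya parameter and error probability. BECs are a real exception, since they keep $r=1$.

\subsection{Periodic Schedules and the Critical Exponent}

\begin{theorem}\label{th:periodic}
Let $T$ be the composition of the rounds in one period of a periodic low-capacity schedule.
\begin{enumerate}
\item $T$ has exactly one non-erasure fixed point $V_*$. For every $W\in\cM$ other than $E_*$, the sequence $T^n(W)$ converges to $\B(0)$, $\B(1/2)$ or $V_*$.
\item There is $\lambda>1$, depending only on $T$, such that for every regular family, every $\gamma\in(0,1)$ and every sequence of parameters $t_n$,
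\[
T^n(W_{t_n})\to
\begin{cases}
V_*,&\text{if }|t_n-t_c|\le\lambda^{-(1+\gamma)n},\\
\B(0),&\text{if }t_n-t_c\ge\lambda^{-(1-\gamma)n},\\
\B(1/2),&\text{if }t_c-t_n\ge\lambda^{-(1-\gamma)n}.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:exist} provides $V_*$, which is critical. By Theorem~\ref{th:merge}, every critical non-erasure channel converges to it. This proves part 1.

Let $\cL$ be the product of the secant operators over one period, taken at the pair $(V_*,V_*)$ and its images, and let $\lambda=\lim_j\|\cL^j\|^{1/j}$. By Lemmas~\ref{lem:prior} and \ref{lem:soft}, the trajectory of $V_*$ satisfies the conditions for being diffuse with strict inequalities. Nearby channels are therefore diffuse during any given number of periods.

Let $x\in\Gamma_{\kappa/2}$ with $x_1=1$, and let $\|y\|\le\kappa/4$. Then $x\pm y\in\Gamma_\kappa$, so $\cL^j(x\pm y)\in\Gamma_\kappa$. The norms of these two vectors are at most twice their first coordinates. Adding the two inequalities gives $\|\cL^jy\|\le2(\cL^jx)_1$. Hence
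\[
0<\tfrac\kappa8\|\cL^j\|\le(\cL^jx)_1\le2\|\cL^j\|.
\]
The operators $P$ and $Q$ are self-adjoint, uniformly bounded and strongly continuous in the pair of channels. So the adjoint of the secant operator of $T^j$, applied to $(1,0,0,\ldots)$, is norm-continuous in the pair. Consequently, for each $j$ there is $\epsilon>0$ with the following property. If $V,\tilde V$ are within $2\epsilon$ of $V_*$ and $0\ne V-\tilde V\in\Gamma_{\kappa/2}$, then $T^j(V)-T^j(\tilde V)\in\Gamma_{\kappa/2}$ and
\begin{equation}\label{eq:block}
\frac\kappa{16}\|\cL^j\|\le\frac{\chi(T^j(V))-\chi(T^j(\tilde V))}{\chi(V)-\chi(\tilde V)}\le4\|\cL^j\|.
\end{equation}

Now take a regular family, and for $t>t_c$ put $\delta^{(n)}=T^n(W_t)-T^n(W_{t_c})$. This vector has nonnegative coordinates. Choose $n_0$ such that $T^n(W_{t_c})$ is within $\epsilon$ of $V_*$ for all $n\ge n_0$. By regularity, $\|\delta^{(n_0)}\|/\delta^{(n_0)}_1$ is bounded as $t\to t_c$. By part 2 of Lemma~\ref{lem:cone}, there is $n_1\ge n_0$ such that $\delta^{(n_1)}\in\Gamma_{\kappa/2}$ for all $t$ sufficiently close to $t_c$. By regularity again, $\delta_1^{(n_1)}$ is of order $t-t_c$.

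In particular, there are pairs satisfying (\ref{eq:block}) arbitrarily close to $V_*$. Applying part 1 of Lemma~\ref{lem:cone} to them gives $4\|\cL^j\|\ge(3/2)^j$. So $\lambda\ge3/2$.

Fix $j$ so large that both bounds in (\ref{eq:block}) lie between $\lambda^{(1-\gamma/2)j}$ and $\lambda^{(1+\gamma/2)j}$. From time $n_1$ on, each block of $j$ periods multiplies $\delta_1$ by a factor in this range, as long as $\delta_1\le\epsilon/2$. If $0<t_n-t_c\le\lambda^{-(1+\gamma)n}$, it follows that $\|\delta^{(n)}\|=O(\lambda^{-\gamma n/2})$, and so $T^n(W_{t_n})\to V_*$.

If $t_n-t_c=\lambda^{-(1-\gamma)n}$, then $\delta_1$ exceeds $\epsilon/2$ within $\frac{1-\gamma}{1-\gamma/2}n+O(1)$ periods. At that time the trajectory of $W_{t_n}$ lies in the compact set
\[
\{V:\ \tilde V\preccurlyeq V\text{ and }\chi(V)-\chi(\tilde V)\ge\epsilon/2\text{ for some }\tilde V\in\mathcal C_T\}.
\]
By Lemma~\ref{lem:thr}, every channel in this set converges to $\B(0)$. By (\ref{eq:sand}) and compactness, the convergence is uniform. The number of remaining periods tends to infinity, so $T^n(W_{t_n})\to\B(0)$. Larger $t_n$ are covered by degradation. For $t_n<t_c$, exchange the roles of the two trajectories.
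\end{proof}

Thus the threshold window after $n$ periods has width $\lambda^{-n+o(n)}$ for every regular family. For BECs the corresponding base is $\lambda_E$. The last theorem shows that, for a single round, the window of BECs is exponentially narrower.

\begin{theorem}\label{th:strict}
If $T=\Delta_l\circ\nabla_m$ in Theorem~\ref{th:periodic}, then $\lambda<\lambda_E$.
\end{theorem}
\begin{proof}
All constants in this proof are absolute. Let $v=\chi(V_*)$, $\sigma=mv$ and $\hat\sigma=\min\{1,\sigma\}$. Lemma~\ref{lem:prior} gives $m\ge L^{C/2}$ and $\sigma\le L\hat\sigma$. Put
\[
U_j=\nabla_j(V_*),\quad f_j=G_1(U_j),\quad D_j=G_2(U_j)/f_j,\quad D=D_{m-1},\quad F=-\ln f_m .
\]

We first bound $F=\sum_{j<m}\ell_j$ from below, where $\ell_j=\ln(f_j/f_{j+1})$. By Lemma~\ref{lem:basic} and $G_2\ge G_1^2$,
\[
\ell_j\ge vD_j,\qquad D_j\ge1-jv,\qquad D_{j+1}\ge D_j-2v .
\]
The function $\sech$ is the characteristic function of a probability law $\nu$. By (\ref{eq:tilt}), $f_j=\int(Z(V_*)\varphi)^j\,d\nu$, where $\varphi$ is the real characteristic function of $X_{V_*}$. Hence $f_{2i}$ is log-convex in $i$, so $\ell_{2i}+\ell_{2i+1}$ is nonincreasing. Comparing with the pair for which $2i\in\{m-1,m\}$ gives $\ell_{2i}+\ell_{2i+1}\ge2v(D-4v)$ whenever $2i\le m$. If $m$ is odd, the unpaired term satisfies $\ell_{m-1}\ge vD$.

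By (\ref{eq:Sb}) and (\ref{eq:u}), $D=1-S(U_{m-1})/f_{m-1}\le1-2c\hat\sigma$ for a constant $c\in(0,1/2)$. Therefore $\ell_j\ge v(D+c\hat\sigma)$ for $j\le c\hat\sigma/v$. Since $\hat\sigma/v=\min\{1/v,m\}$ is large, this improves the bound for at least $c\hat\sigma/(4v)$ pairs. We conclude that
\begin{equation}\label{eq:Flow}
F\ge\sigma D-4\sigma v+c^2\hat\sigma^2/2 .
\end{equation}

Next let $0\ne x\in\Gamma_{2\eta}$, and recall that $\cL$ preserves this cone. Since $v=(1-f_m)^l$, formulas (\ref{eq:secant}) and (\ref{eq:elas}) give
\[
\frac{(\cL x)_1}{x_1}=\frac{\psi(F)}{F}\cdot\frac{\sigma\,(Q_{U_{m-1}}x)_1}{f_m\,x_1}.
\]
By (\ref{eq:u}) and (\ref{eq:coll}), $\min\{Z(U_{m-1}),3\sigma\}=O(L\hat\sigma)\,G_2(U_{m-1})$. Using (\ref{eq:first}) and $f_m\ge\ov vf_{m-1}$, we get
\[
\frac{\sigma\,(Q_{U_{m-1}}x)_1}{f_m\,x_1}\le\sigma D+O(\sigma v+L\eta\sigma\hat\sigma)\le\sigma D+O(L^2/m+L^2\eta)\,\hat\sigma^2 .
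\]
For large $C$, (\ref{eq:Flow}) shows that this is at most $F-c^2\hat\sigma^2/4$. Since $\lambda$ is the growth rate of $(\cL^jx)_1$, we have $\lambda<\psi(F)$.

Finally, let $F_E=-m\ln\ov{t_*}$. We have $(1-e^{-F})^l=v\ge t_*=(1-e^{-F_E})^l$, so $F\ge F_E$. Differentiating $h(t)=(1-\ov t^{\,m})^l$ at $t_*$ gives
\[
\lambda_E=\psi(F_E)\,\frac{t_*/\ov{t_*}}{-\ln\ov{t_*}}\ge\psi(F_E)\ge\psi(F)>\lambda .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec5}

BECs are not the only channels reproduced by Arikan transformations. Every nondegenerate transformation also fixes a non-erasure symmetric channel, and its critical BEC repels all non-erasure channels.

For low-capacity schedules, the critical channels fall into exactly two classes: the erasure channel, and all the others, whose synthetic channels forget the underlying channel exponentially fast. For periodic low-capacity schedules, the second class has a single fixed point and a single critical exponent for regular families. On the Migdal--Kadanoff lattices with $m\ge(2+4\ln l)^{C+1}$, this proves universality of the Nishimori point along the Nishimori line. It also shows that the exponent $\ln l/\ln\lambda$ is strictly larger than that of percolation.

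Uniqueness for short words such as $01$ remains open, and so does merging along almost every index sequence. The latter would be a natural step toward a common scaling exponent of polar codes for all non-erasure channels.

\end{document}
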